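# Learning Ancestral Graphs from Vector Autoregressions with Unit and Explosive Roots

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the partial ancestral graph (PAG) of a structural vector autoregression with latent components can be learned from one nonstationary trajectory. Malinsky and Spirtes [15] state that it can whenever the process is Gaussian, integrated of order one, and faithful. We show that no estimator is consistent under those assumptions, and we prove a corrected and more general theorem. A single score recovers the PAG almost surely, with no knowledge of the lag order, the number of latents, or the roots. For non-Gaussian errors, ordinary faithfulness suffices and the roots may be explosive. For general errors, we allow unit roots of any frequency and multiplicity, provided that dependence is not an artifact of the initial conditions. In the non-explosive Gaussian case, we also give a least squares independence test with a sharp detection threshold, and we characterize the model classes on which the PAG is learnable.

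## 1 Introduction

Graphical methods infer causal structure from conditional independence. For a stationary series, independence can be assessed by averaging over time. For a series with stochastic trends, the distribution at time $t$ never settles down and never forgets the initial conditions. It is then unclear which of its independence relations a single trajectory can reveal.

Proposition 2 of [15] asserts that the PAG of a faithful Gaussian I(1) process is consistently estimated by SVAR-GFCI with an error-correction score. After some background, we use a two-variable example to show that this cannot hold as stated, for that algorithm or any other. We then introduce two procedures. The first is a test for Gaussian data which detects exactly those partial correlations that decay more slowly than $1/t$. The second is a score based on a filtered version of the data. Our main result, Proposition 4, establishes its consistency, with a nearly exponential error bound, without assuming either Gaussianity or integration of order one.

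## 2 Background

We write $\mathbf X_t$ for the $k$ observed series and $\tilde{\mathbf X}_t$ for these together with $l$ latent series. A prime denotes transposition and $\mathrm B$ is the backshift operator. A sequence *decays geometrically* if it is $O(\lambda^t)$ for some $\lambda<1$. Two laws are *equivalent* if they have the same null sets.

### 2.1 Structural VARs and their ancestral graphs

The data $\mathbf X_1,\dots,\mathbf X_T$ come from a structural vector autoregression (SVAR)

$$\Gamma_0\tilde{\mathbf X}_t=\Gamma_1\tilde{\mathbf X}_{t-1}+\dots+\Gamma_p\tilde{\mathbf X}_{t-p}+\varepsilon_t,\qquad t\ge1. \tag{1}$$

Throughout, the scalar errors are nondegenerate and mutually independent, and their laws do not depend on $t$. The matrix $\Gamma_0$ is unit triangular in some ordering of the variables. The initial values form a fixed unknown vector $x_0$ of length $m=(k+l)p$, with $p\ge 1$. A *model* $\theta$ specifies $l$, $p$, the coefficients and the error laws. Its nonzero coefficients define a dynamic DAG $\mathcal G$ with one slice for each integer time.

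Fix a window $\mathbf W_t=(\mathbf X_t',\dots,\mathbf X_{t-w}')'$. In [15] $w=p$, but we allow any $w$. A *triple* $\tau=(a,b,Z)$ consists of two coordinates of the window and a set $Z$ of other coordinates. Let $\mathcal I(\theta)$ be the set of triples that are d-separated in $\mathcal G$. This set determines the PAG $\mathcal P(\theta)$ over the window, with or without background knowledge of time order and repeating structure [14, 23].

Let $E$ select the observed rows, and put

$$\Gamma(z)=\Gamma_0-\sum_{s\ge1}\Gamma_sz^s,\qquad \varphi(z)=\det\Gamma(z),\qquad \Psi(z)=E\,\Gamma(z)^{-1}=\sum_{u\ge0}\Psi_uz^u .$$

The model is *non-explosive* if $\varphi$ has no root in the open unit disc. With $\psi_u=(\Psi_u',\dots,\Psi_{u-w}')'$, and $\Psi_u=0$ for $u<0$, we have

$$\mathbf W_t=H_tx_0+\sum_{s=1}^t\psi_{t-s}\,\varepsilon_s,\qquad t>w, \tag{2}$$

where $H_t$ is the response to the initial values. When the errors have a finite covariance matrix $D$, define

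$$\Sigma_t=\operatorname{Cov}(\mathbf W_t)=\sum_{u<t}\psi_uD\psi_u',\qquad f(z)=\Psi(z)D\Psi(1/z)'.$$

The function $f$ is the pseudo-spectral density. For $t>w$, $\Sigma_t$ is positive definite and nondecreasing in $t$. Write $\det_\tau\Sigma$ for the minor with rows $(a,Z)$ and columns $(b,Z)$. The partial correlation of $\tau$ at time $t$ is $\rho_t=\rho(\Sigma_t)$, where

$$\rho(\Sigma)=\frac{\det_\tau\Sigma}{(\det\Sigma_{aZ,aZ}\,\det\Sigma_{bZ,bZ})^{1/2}}. \tag{3}$$

Several algorithms learn ancestral graphs of time series from independence decisions [8, 10, 14], leaving open how to make those decisions under stochastic trends. The test in [21] controls type I error for nonstationary series, under conditions on the decay of temporal dependence and the accuracy of regression estimates. The recent score-based guarantees in [16] concern stable, fully observed SVARs. Following the use of overcomplete independent component analysis in [11], the authors of [9] identify coefficients of stable non-Gaussian VARs of order one with $l\le k$. The closest work to ours is [15], which assumes:

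**A1** The errors in (1) are centered Gaussian.

**A2** The differenced process $\Delta\tilde{\mathbf X}_t$ is stable.

**A3** For every $t$, the law of $(\tilde{\mathbf X}_t,\dots,\tilde{\mathbf X}_{t-p})$ given the initial values is Markov and faithful to $\mathcal G$.

### 2.2 Latent trends

Assumptions about initial values are known to matter in extracting nonstationary latent components [2]. They also matter for causal structure. Consider two Gaussian models with $p=w=1$, observed series $X,Y$, and latent series $L,M,U$. In both, $U_t$ is i.i.d. $N(0,1)$. Error variances are shown in brackets, with $\alpha\neq0$, $s_i>\alpha^2$ and $r_i>1$.

| Model I | Model II |
|---|---|
| $L_t=L_{t-1}+\varepsilon^L_t\quad[s_1]$ | $L_t=L_{t-1}-\alpha U_t+\varepsilon^L_t\quad[s_1-\alpha^2]$ |
| $M_t=M_{t-1}+\alpha U_{t-1}+\varepsilon^M_t\quad[s_2-\alpha^2]$ | $M_t=M_{t-1}+\varepsilon^M_t\quad[s_2]$ |
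| $X_t=L_t+U_t+\varepsilon^X_t\quad[r_1-1]$ | $X_t=L_t+\varepsilon^X_t\quad[r_1]$ |
| $Y_t=M_t+\varepsilon^Y_t\quad[r_2]$ | $Y_t=M_t+U_t+\varepsilon^Y_t\quad[r_2-1]$ |

In Model I, $X_s$ and $Y_t$ have a common ancestor exactly when $s<t$. In Model II, they have one exactly when $s\ge t$. So the only edge between the two series in the first ancestral graph is $X_{t-1}\leftrightarrow Y_t$. The second graph lacks this edge and has the other three.

Now consider the differences for $t\ge2$. In both models they have mean zero, variances $s_i+2r_i$, first autocovariances $-r_i$, and

$$\operatorname{Cov}(\Delta X_t,\Delta Y_t)=-\alpha,\qquad \operatorname{Cov}(\Delta X_t,\Delta Y_{t+1})=\alpha .$$

All other covariances vanish, so the differences have the same law in the two models. Given all the differences, $(X_1,Y_1)$ is a nondegenerate Gaussian vector, because it contains the independent summand $(\varepsilon_1^L,\varepsilon_1^M)$. The two laws of the *entire infinite trajectory* are therefore equivalent. An estimator that converges in probability to some PAG under one law converges to the same PAG under the other.

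**Proposition 1.**

*(a) For Lebesgue-almost every admissible $(\alpha,s_1,s_2,r_1,r_2)$, both models satisfy A1–A3. Hence no estimator of $\mathcal P$ is consistent under A1–A3.*

*(b) There are two models satisfying A1 and A2, with equivalent laws and different PAGs, in which $\liminf_t t|\rho_t|>0$ for every d-connected triple.*

Proofs of all propositions are in the supplement.

## 3 A filtering approach

By Proposition 1, a positive result must either strengthen faithfulness or use more than Gaussian information. We begin with a simple procedure of the first kind, and then give a score that accommodates both.

### 3.1 Forecast errors as an independence test

Correlations between VAR forecast errors were proposed in [6] as a measure of comovement. Their partial correlations yield a test. Let $q=\lceil\log^2T\rceil$.

1. Fit a VAR of order $q$ to the observed levels by least squares.
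2. Compute the covariance matrix $\hat\Sigma_u$ of $\mathbf W_u$ in the fitted VAR started from fixed values, using the residual covariance matrix for its errors.
3. Declare $\tau$ independent if and only if $\max_{q\le u\le2q}|\rho(\hat\Sigma_u)|\le q^{-3/4}$.

One fit serves all triples. No order of integration or cointegrating rank is estimated.

**Proposition 2.** *Let the model be non-explosive with centered Gaussian errors. Almost surely, for all large $T$, the test declares independent exactly those triples for which $t\rho_t$ is bounded. If $t\rho_t$ is unbounded for every d-connected triple, the test therefore recovers $\mathcal I(\theta)$, and FCI [23] with this test is a strongly consistent estimator of $\mathcal P$.*

The rate $1/t$ is sharp. By Proposition 1(b), no procedure remains consistent if the hypothesis is relaxed to admit partial correlations of order $1/t$.

### 3.2 A score for filtered data

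Multiplying (1) by the adjugate of $\Gamma$ gives the "final equations" of [22]:

$$\varphi_\theta(\mathrm B)\mathbf X_t=E\operatorname{adj}\Gamma(\mathrm B)\,\varepsilon_t,\qquad t>m. \tag{4}$$

Whatever the roots, the right side is a stationary moving average of order at most $m$. We score a candidate by applying its own filter to the data and comparing the result with its own moving average.

Let $\mu_\theta$ be the law of the present and past values of that moving average, with errors indexed by all integers. Let $\hat\mu_T$ be the empirical law of the $T$ sequences $(\mathbf X_t,\mathbf X_{t-1},\dots,\mathbf X_1,0,0,\dots)$. For a scalar polynomial $\varphi$, let $\varphi\cdot\mu$ be the image of $\mu$ under the map $(x_i)_{i\ge0}\mapsto(\sum_j\varphi_jx_{i+j})_{i\ge0}$. As in characteristic function estimation [13], we compare laws by

$$d(\mu,\nu)^2=\sum_{r\ge1}2^{-r}\,\mathbb E\,|c_{\mu,r}(\xi_r)-c_{\nu,r}(\xi_r)|^2,\qquad \xi_r\sim N(0,I_{kr}),$$

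where $c_{\mu,r}$ is the characteristic function of the first $r$ terms. By Lévy's continuity theorem, applied along almost everywhere convergent subsequences, $d$ metrizes weak convergence.

We say that models converge if $l$, $p$ and the graph are eventually constant, the coefficients converge, and the error laws converge weakly. Suppose a class $\mathcal C$ is *σ-compact*, that is, a union of compact sets $\Theta_1\subseteq\Theta_2\subseteq\cdots$. Let $n(\theta)$ be the least $n$ with $\theta\in\Theta_n$. The *filtered score* is

$$S_T(\theta)=-T\,d(\varphi_\theta\cdot\hat\mu_T,\ \mu_\theta)^2-n(\theta)\,\kappa_T, \tag{5}$$

where $\kappa_T/\log T\to\infty$ and $\kappa_T/T\to0$. For instance, $\kappa_T=T/\log T$. The maximum over $\mathcal C$ is attained, and we report the PAG $\hat{\mathcal P}_T$ of a maximizer, breaking ties in a fixed order. The use of an exhaustion by closed sets follows [5].

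The score works because scalar filters commute. If $\theta$ and $\theta^\dagger$ both fit the data, then applying the two filters in either order gives, in the limit,

$$\varphi_{\theta^\dagger}\cdot\mu_\theta=\varphi_\theta\cdot\mu_{\theta^\dagger}. \tag{6}$$

This is an identity between finite moving averages, so no limit theory for unit or explosive roots is needed.

### 3.3 Consistency of the search

In Section 2.2, the cross-covariances of the two models differ by a constant. A correlation between the initial values of the two trends would have the same effect. The following definition rules out dependence that can be removed in this way.

**Definition 3.1.** *In a non-explosive model with finite variances, a triple $\tau$ is* persistent *if there is no symmetric matrix $S$ for which $\det_\tau(\Sigma_t+H_tSH_t')$ decays geometrically.*

**Proposition 3.**

*(a) If $t\rho_t$ is unbounded, then $\tau$ is persistent.*

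*(b) Suppose $\varphi$ has no root on the unit circle, except possibly a simple root at $1$. Then $\tau$ is persistent if and only if $\rho_t$ does not decay geometrically.*

For stable models, persistence thus means that the stationary partial correlation is nonzero. It also covers cases that the test misses. If $X_t=X_{t-1}+Y_t+Z_t+\varepsilon_t$ with independent standard white noises $Y,Z,\varepsilon$, the partial correlation of $Y_t$ and $Z_t$ given $X_t$ is $-1/(3t-1)$. This triple is persistent by (b).

Let $\mathcal C^*$ be the class of all models (1), with any $l$ and $p$, that satisfy *at least one* of the following assumptions.

**B1** The errors have finite moments of some order greater than two, the model is non-explosive, and every d-connected triple is persistent.

**B2** No error is Gaussian, the errors have finite absolute moments of some positive order, and every d-connected triple is conditionally dependent for at least one $t>w$.

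B2 places no restriction on the roots and permits infinite means. Its faithfulness requirement is weaker than A3.

**Proposition 4.** *The class $\mathcal C^*$ is σ-compact. Let $\hat{\mathcal P}_T$ be obtained by maximizing (5) over $\mathcal C^*$. For every $\theta\in\mathcal C^*$ and all initial values,*

$$\mathbb P\big(\hat{\mathcal P}_T\ne\mathcal P(\theta)\big)\le\exp\Big(-\frac{\kappa_T}{8(m+3)^2}\Big)\qquad\text{for } T\ge T_0,$$

*where $T_0$ depends on $\theta$ only through $n(\theta)$. In particular, almost surely $\hat{\mathcal P}_T=\mathcal P(\theta)$ for all large $T$.*

Background knowledge may suggest a different class of Gaussian models. The same score then succeeds whenever any method does.

**Proposition 5.** *Let $\mathcal C$ be a σ-compact class of non-explosive models with centered Gaussian errors. The following are equivalent:*

*(i) Some estimator of $\mathcal P$ is consistent throughout $\mathcal C$.*

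*(ii) Models in $\mathcal C$ with the same pseudo-spectral density have the same PAG.*

*(iii) Maximizing (5) over $\mathcal C$ satisfies the bound of Proposition 4.*

## 4 Conclusion

With two latent Gaussian trends, faithfulness at every time does not make the PAG learnable. It becomes learnable, for any non-explosive roots, when dependence is persistent. With non-Gaussian errors it is learnable under ordinary faithfulness for all roots. Two limitations remain. Explosive models with Gaussian errors are not covered. Also, while the test needs only one regression, maximizing the score is a global search over models and error laws, for which we have no efficient algorithm.

# Supplementary material

Constants $c,C>0$ and $\lambda<1$ may change from line to line.

## A Proof of Proposition 1

We first record a standard fact.

**Lemma 1.** *A linear Gaussian DAG model with nonzero coefficients and positive error variances is faithful if its skeleton is a forest.*

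*Proof.* Let $x,y$ be d-connected given $Z$. The density given $Z=0$ is proportional to $\prod_v\exp(-\ell_v^2/2)$. Here $\ell_v$ is a linear form with nonzero coefficients in the unconditioned members of the family $\{v\}\cup pa(v)$. The factor graph is a forest, so the endpoints and non-colliders of the connecting path form a Markov chain given $Z$. It suffices to show that consecutive members $i,j$ of this chain are correlated.

They share a family, whose marginal precision matrix is $bb'+\operatorname{diag}(\delta_h)$. The vector $b$ lists the coefficients of that family's form, and $\delta_h\ge0$ comes from integrating out the branch attached to $h$. The $(i,j)$ cofactor is $-b_ib_j\prod_{h\ne i,j}\delta_h$.

Now $\delta_h=0$ only if all forms in the branch can vanish while $h$ takes a nonzero value. If $h$ is a parent in the family, the forms of $h$ and its ancestors prevent this. Otherwise $h$ is a collider on the path and has a descendant in $Z$. A nonzero value would then propagate along a shortest directed path to $Z$, contradicting $Z=0$. So the cofactor is nonzero. ∎

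**Part (a).** A1, A2 and the Markov property are immediate. For faithfulness it suffices to take $t\ge2$, since the window at $t=2$ contains the first slice. Mark variables at time $t-1$ with a minus sign.

Integrating out earlier times only enlarges the independent errors of $L^-$ and $M^-$. Every path between these two vertices through earlier times is blocked at a childless collider, and paths through later times are also blocked. We may therefore work with the DAG induced on the ten variables at times $t-1$ and $t$.

For Model I this DAG is a tree, and Lemma 1 applies. For Model II its skeleton has one cycle,

$$L^-\leftarrow U^-\to Y^-\leftarrow M^-\to M\to Y\leftarrow U\to L\leftarrow L^- .$$

Each covariance minor is a polynomial in the parameters, and there are countably many of them as $t$ varies. So it suffices to show that $\operatorname{Cov}(x,y\mid Z)$ is not identically zero when $x,y$ are d-connected given $Z$.

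Delete the edges out of $Z$ and the non-ancestors of $\{x,y\}\cup Z$. This preserves the conditional covariance and the d-connection. If it breaks the cycle, Lemma 1 applies. Otherwise $Z$ contains none of $L^-,U^-,U,M^-,M$, and $Y^-,Y\in Z\cup\{x,y\}$. Also, if $X$ is an endpoint then $L\notin Z$.

At $\alpha=0$ the model splits into independent trees on

$$K_1=\{X^-,L^-,L,X\},\qquad K_2=\{U^-,Y^-,M^-,M,Y,U\}.$$

If $x,y$ lie in the same tree, the preceding conditions make them d-connected there, and Lemma 1 applies at $\alpha=0$.

Suppose $x\in K_1$ and $y\in K_2$. Let $\sigma$ denote covariance given $Z$ at $\alpha=0$. Differentiating the inverse of the conditional precision matrix gives

$$\partial_\alpha\operatorname{Cov}(x,y\mid Z)\big|_{\alpha=0}=-\frac{\sigma(x,L^-)}{(t-1)s_1}\,\sigma(U^-,y)-\frac{\sigma(x,L-L^-)}{s_1}\,\sigma(U,y).$$

The two fractions do not depend on $s_2$. They are not both zero, because $x$ equals or is adjacent to an unconditioned member of $\{L^-,L\}$. By Lemma 1, both $\sigma(U^-,y)$ and $\sigma(U,y)$ are nonzero. It remains to see that their ratio varies with $s_2$.

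If $y\in\{U^-,Y^-,U,Y\}$, exactly one of them tends to zero as $s_2\to0$. If $y\in\{M^-,M\}$, they form a column of $-N(N+r_2I)^{-1}$, where $N$ is the covariance matrix of $(M^-,M)$. That matrix tends to $-I$ as $s_2\to\infty$, so again exactly one tends to zero. The derivative is thus not identically zero.

**Part (b).** Take $\alpha=-1$. In both models, add a further latent i.i.d. $N(0,1)$ series to both $X_t$ and $Y_t$. The laws remain equivalent. The covariances $\operatorname{Cov}(X_t,Y_{t+h})$ for $h=-1,0,1$ become $(0,1,-1)$ in Model I and $(1,2,0)$ in Model II. In each model, the zero belongs to a pair with no common ancestor, which is d-separated by the empty set. We show that every other triple has $\liminf t|\rho_t|>0$.

For two variables from the same series, the conditional variances grow linearly while their difference has bounded variance. Hence $\rho_t\to1$.

For variables from different series, replace each by its difference from the other variable of its own series whenever the latter is in $Z$. The partial covariance is unchanged. The new variables have bounded covariance with $Z$, and $\operatorname{Cov}(Z)^{-1}=O(1/t)$. So the partial covariance converges to the covariance of the new variables. This is nonzero for the remaining pairs with $Z=\emptyset$, is $\pm1$ or $\pm2$ when $|Z|=1$, and is $\pm3$ when $|Z|=2$. All conditional variances are $O(t)$, which gives the claim. ∎

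## B Second-order structure

For a rational matrix $G$ analytic at zero, form $\psi^G_u$ from its Taylor coefficients as $\psi_u$ was formed from those of $\Psi$. Put $\Sigma^G_t=\sum_{u<t}\psi_u^G\psi_u^{G\prime}$. If $G$ has no pole in the open unit disc, each coefficient sequence is a linear combination of terms $u^j\zeta^u$ with $|\zeta|=1$, plus a geometrically decaying sequence. We call such sequences *regular*.

**Lemma 2.** *Suppose the errors have finite variances and $\Psi$ has no pole in the open unit disc. There is a real rational $k\times k$ matrix $F$ with $F(z)F(1/z)'=f(z)$ such that neither $F$ nor $F^{-1}$ has a pole in the open disc. For any such $F$:*

*(a) The coefficients of $F^{-1}$ decay geometrically.*

*(b) There are matrices $R_{sr}=R_{rs}'=O(\lambda^{s+r})$ with*

$$\Sigma_t=\Sigma^F_t-\sum_{s,r=1}^t\psi^F_{t-s}R_{sr}\psi_{t-r}^{F\prime}.$$

*(c) If the errors are centered Gaussian, the law of $(\mathbf X_t)_{t\ge1}$ is equivalent to that of $F(\mathrm B)\eta$, where $\eta_t$ is i.i.d. $N(0,I)$ for $t\ge1$ and zero for $t\le0$.*

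*Proof.* The polynomial matrix $J=D^{-1/2}\Gamma E'$ is a right inverse of $\Psi D^{1/2}$, so $\det f\not\equiv0$. We use the matrix Fejér–Riesz theorem [17]: a real Laurent polynomial matrix that is positive semidefinite on the unit circle, and not identically singular, equals $P(z)P(1/z)'$ for a real polynomial matrix $P$ that is nonsingular in the open disc. Apply it to $\chi(z)\chi(1/z)f(z)$, where $\chi$ is the least common denominator of $\Psi$, and take $F=P/\chi$.

For any $F$ as in the statement, put $Q=F^{-1}\Psi D^{1/2}$. Then $Q(z)Q(1/z)'=I$. So $Q$ is bounded on the circle and has no pole in the closed disc. Since $F^{-1}=QJ$, (a) follows.

The initial values act as constant shifts of $\varepsilon_1,\dots,\varepsilon_p$. Taking all sequences to be zero for $t\le0$, we therefore have $\mathbf X=F(\mathrm B)e$ with $e=Q(\mathrm B)(D^{-1/2}\varepsilon+b)$, where $b$ is deterministic and finitely supported. Moreover,

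$$\operatorname{Cov}(e_s,e_r)=1_{\{s=r\}}I-R_{sr},\qquad R_{sr}=\sum_{u\le0}Q_{s-u}Q_{r-u}' .$$

This gives (b).

For (c) we use the Feldman–Hájek theorem [3]: a Gaussian sequence with mean in $\ell^2$ and covariance $I-R$ has a law equivalent to the standard one if $R$ is Hilbert–Schmidt and $I-R$ is injective on $\ell^2$. Only injectivity remains to be checked for $e$.

If $(I-R)v=0$, then $v=Rv$ decays geometrically, and $\sum_sv_s'Q_{s-u}=0$ for every $u\ge1$. We have $Q\,(JF)=I$, and the coefficients of $JF$ grow at most polynomially. By absolute convergence,

$$v_r'=\sum_{u\ge r}\Big(\sum_sv_s'Q_{s-u}\Big)(JF)_{u-r}=0\qquad(r\ge1).\qquad∎$$

**Lemma 3.** *If the rational matrix $G$ has no pole in the open unit disc, then $|v'\psi^G_u|^2\le C\,v'\Sigma_t^Gv/(u+1)$ for all vectors $v$ and all $0\le u<t$.*

*Proof.* Each coordinate $x_u$ of $v'\psi_u^G$ lies in a fixed finite-dimensional space of sequences. Choose a basis consisting of sequences $u^j\zeta^u$ with $|\zeta|=1$ and geometrically decaying sequences. On $\{0,\dots,n\}$, rescale the former by $n^{-j-1/2}$.

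As $n\to\infty$, the Gram matrix converges to a block diagonal matrix. Its blocks are a Hilbert matrix for each $\zeta$ and the $\ell^2$ Gram matrix of the decaying sequences, so it is positive definite. Every rescaled basis element is $O(n^{-1/2})$ at $u=n$. Hence $|x_n|^2\le C(n+1)^{-1}\sum_{u\le n}|x_u|^2$. Sum over coordinates and use the monotonicity of $\Sigma_t^G$. ∎

Since Schur complements are monotone, for $\delta\le1/2$ we also have

$$(1-\delta)\Sigma\preceq\Sigma^*\preceq(1+\delta)\Sigma\quad\Longrightarrow\quad|\rho(\Sigma^*)-\rho(\Sigma)|\le C\delta. \tag{7}$$

**Lemma 4.** *Let $\theta$ be non-explosive with finite variances, and let $F$ be as in Lemma 2.*

*(a) $\rho(\Sigma^F_t)=\rho_t+O(1/t)$.*

*(b) Either $\rho_t=O(1/t)$, or $\max_{q\le u\le2q}|\rho_u|\ge cq^{-1/2}$ for all large $q$.*

*(c) Suppose $\theta^\dagger$ satisfies the hypotheses of Lemma 2 and has the same $f$. Then $\Sigma^\dagger_t=\Sigma_t+H_tSH_t'+O(\lambda^t)$ for some symmetric $S$.*

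*Proof.* (a) Lemmas 2(b) and 3 give

$$|v'(\Sigma_t-\Sigma_t^F)v|\le C\Big(\sum_{s=1}^t\lambda^s(t-s+1)^{-1/2}\Big)^2v'\Sigma^F_tv\le\frac Ct\,v'\Sigma_t^Fv .$$

Now apply (7).

(b) Regular sequences are closed under sums, products and partial sums, so the minors in (3) are regular. A regular sequence that does not decay geometrically equals $t^ng(t)+O(t^{n-1})$, where $n\ge0$ is an integer and $g$ is a nonzero combination of terms $\zeta^t$. The mean of $|g|^2$ over $[q,2q]$ has a positive limit. So the maximum modulus of the sequence on $[q,2q]$ has exact order $q^n$.

The product of the two principal minors in (3) is also positive and nondecreasing, so it has exact order $t^{n'}$ for an integer $n'$. Thus either $\rho_t$ decays geometrically, or $\max_{[q,2q]}|\rho_u|$ has exact order $q^{n-n'/2}$. The exponent is a multiple of $1/2$, which proves (b).

(c) We have $F(z)=\Psi(z)D^{1/2}Q(1/z)'$, and the last factor is analytic near the unit circle. Choose a real polynomial matrix $P$ that matches $D^{1/2}Q(1/z)'$ to sufficiently high order at the unit roots of $\varphi$. Then $F-\Psi P$ has no pole in the closed disc.

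Let $A$ be the companion matrix of $\theta$. For $t>w$, $H_t=C_0A^{t-w}$ and $\psi_t=H_tK$ with fixed matrices $C_0,K$. For every integer $j$, let $A_1^j$ act as $A^j$ on the spectral subspace of the eigenvalues of modulus one, and as zero on the complementary spectral subspace. Its norm grows at most polynomially in $|j|$. By the choice of $P$, there are fixed matrices $C_1,K_F$ with

$$H_t=C_1A_1^t+O(\lambda^t),\qquad\psi^F_u=C_1A_1^uK_F+O(\lambda^u).$$

Apply Lemma 2(b) to both models with the same $F$, and subtract. This gives (c) with

$$S=\sum_{s,r\ge1}A_1^{-s}K_F\,(R_{sr}-R^\dagger_{sr})\,K_F'(A_1^{-r})'.\qquad∎$$

## C Proofs of Propositions 2 and 3

**Proof of Proposition 2.** The claim is an almost sure statement, so by Lemma 2(c) we may assume $\mathbf X=F(\mathrm B)\eta$. Then

$$\mathbf X_t=\sum_{j\ge1}\Pi_j\mathbf X_{t-j}+F_0\eta_t,\qquad \Pi(z)=I-\sum_{j\ge1}\Pi_jz^j=F_0F(z)^{-1},$$

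where $\Pi_j=O(\lambda^j)$. We analyze least squares by the small-ball and self-normalization arguments of [18, 20]. By Borel–Cantelli, each estimate below holds almost surely for all large $T$.

Variances grow polynomially, so $\max_{t\le T}|\mathbf X_t|\le T^C$. The lags beyond $q$ therefore contribute at most $T^{-10}$ to each equation. Let $x_t\in\mathbb R^{kq}$ be the regressor and put $V=\sum_{q<t\le T}x_tx_t'$.

Given the process up to time $t-q-1$, $x_t$ is Gaussian with covariance at least $cI$. The constant does not depend on $q$, because the coefficients of $F^{-1}$ are summable. For a unit vector $v$, we thus have $(v'x_t)^2\ge c$ with conditional probability at least $1/2$. Azuma's inequality along $t=q+1,2q+1,\dots$ gives

$$\mathbb P(v'Vv<cT/q)\le e^{-cT/q}.$$

Since $\|V\|\le T^C$, a union bound over a net of the sphere with $e^{O(q\log T)}$ points yields $V\succeq(cT/q)I$.

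Theorem 1 of [1] states that, for predictable $x_t$ and conditionally $\sigma$-sub-Gaussian scalars $e_t$, with probability at least $1-\delta$,

$$\Big|(I+V)^{-1/2}\sum_tx_te_t\Big|^2\le\sigma^2\log\big(\det(I+V)/\delta^2\big).$$

Apply this to each coordinate of $F_0\eta_t$ with $\delta=T^{-2}$. The right side is $O(q\log T)$. Consequently $\sum_j\|\hat\Pi_j-\Pi_j\|\le T^{-1/2+o(1)}$, where $\hat\Pi_j=0$ for $j>q$. The residual covariance is within $T^{-1+o(1)}$ of the sample second moment of $F_0\eta_t$, and hence within $T^{-1/2+o(1)}$ of $F_0F_0'$.

The impulse responses up to horizon $2q$ are found by inverting the block triangular Toeplitz matrix of $\Pi$. That inverse has norm at most $q^C=T^{o(1)}$. So $\|\hat\Sigma_u-\Sigma_u^F\|\le T^{-1/2+o(1)}$ for $q\le u\le2q$. Since $\Sigma^F_u\succeq cI$, Lemma 4(a) gives

$$\max_{q\le u\le 2q}|\rho(\hat\Sigma_u)-\rho_u|=O(1/q).$$

By Lemma 4(b), the threshold $q^{-3/4}$ eventually separates the two cases. Finally, d-separated triples have $\rho_t=0$. ∎

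**Proof of Proposition 3.** Because initial values act as shifts of the first $p$ errors, $H_t=\sum_{j=1}^p\psi_{t-j}K_j$ for fixed matrices $K_j$.

(a) Lemma 3 with $G=\Psi D^{1/2}$ gives $|v'H_t|^2\le Cv'\Sigma_tv/t$. By (7), $\rho(\Sigma_t+H_tSH_t')=\rho_t+O(1/t)$ for each $S$. If $\tau$ is not persistent, the left side decays geometrically for some $S$. So $t\rho_t$ is bounded.

(b) At a simple root, $\operatorname{adj}\Gamma(1)$ has rank one. Hence $\psi_u=\beta\gamma'+O(\lambda^u)$ for vectors $\beta$ and $\gamma\ne0$, where $\beta=0$ in the stable case. It follows that

$$\Sigma_t+H_tSH_t'=\Sigma_*+(t\,\gamma'D\gamma+s)\,\beta\beta'+O(\lambda^t),$$

where $\Sigma_*$ is fixed and the scalar $s$ depends on $S$. The minor decays geometrically if and only if the affine function $x\mapsto\det_\tau(\Sigma_*+x\beta\beta')$ is identically zero. This condition does not involve $S$. For $S=0$ it is equivalent to geometric decay of $\rho_t$, because the denominator in (3) is bounded below and grows at most polynomially. ∎

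## D Proofs of Propositions 4 and 5

### D.1 Reduction to identification

**Lemma 5.** *Let $\mathcal C$ be σ-compact, and suppose that any two of its models satisfying (6) have the same PAG. Then maximizing (5) over $\mathcal C$ satisfies the bound of Proposition 4.*

*Proof.* Fix $n$. We claim there is $\delta_n>0$ with the following property: if $\theta,\theta^\dagger\in\Theta_n$ and some law $\mu$ satisfy

$$d(\varphi_\theta\cdot\mu,\mu_\theta)<\delta_n,\qquad d(\varphi_{\theta^\dagger}\cdot\mu,\mu_{\theta^\dagger})<\delta_n,$$

then $\mathcal P(\theta)=\mathcal P(\theta^\dagger)$.

Otherwise there are models $\theta_j,\theta_j^\dagger$ with different PAGs and laws $\mu_j$ for which both distances tend to zero. By compactness we may assume $\theta_j\to\theta$ and $\theta_j^\dagger\to\theta^\dagger$. The graphs are eventually constant, so the limits have different PAGs. The law $\mu_\theta$ is continuous in $\theta$, and $\varphi\cdot\mu$ is jointly continuous for polynomials of bounded degree. Therefore

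$$\varphi_{\theta^\dagger}\cdot\mu_\theta=\lim_j\varphi_{\theta_j^\dagger}\cdot(\varphi_{\theta_j}\cdot\mu_j)=\lim_j\varphi_{\theta_j}\cdot(\varphi_{\theta_j^\dagger}\cdot\mu_j)=\varphi_\theta\cdot\mu_{\theta^\dagger},$$

a contradiction. Note that the laws $\mu_j$ need not be tight.

Now let $\theta$ be the true model, and put $n=n(\theta)$ and $d_T=d(\varphi_\theta\cdot\hat\mu_T,\mu_\theta)$. This is the Hilbert space norm of a difference of characteristic functions.

By (4), changing one vector $\varepsilon_s$ changes the filtered data only at times $s,\dots,s+m$. It thus affects at most $m+r$ blocks of length $r$, and moves the empirical element of the Hilbert space by at most

$$\frac2T\Big(\sum_r2^{-r}(m+r)^2\Big)^{1/2}\le\frac KT,\qquad K=2(m+3).$$

All but at most $m+r$ blocks of length $r$ have the stationary law, so the bias is also at most $K/T$. The Efron–Stein inequality then gives $\mathbb E\,d_T\le2K/\sqrt T$. The bounded differences inequality gives $\mathbb P(d_T\ge\mathbb E\,d_T+x)\le e^{-2Tx^2/K^2}$ (see [4] for both). Once $\kappa_T\ge16K^2$,

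$$\mathbb P(Td_T^2\ge\kappa_T)\le e^{-\kappa_T/(2K^2)}.$$

Outside this event, $S_T(\theta)>-(n+1)\kappa_T$. Any maximizer then lies in $\Theta_n$, and its distance in (5) is below $\sqrt{(n+1)\kappa_T/T}$. For large $T$ this is less than $\delta_n$, so the claim with $\mu=\hat\mu_T$ gives $\hat{\mathcal P}_T=\mathcal P(\theta)$. Since $m$ is bounded on $\Theta_n$, $T_0$ depends only on $n$. The error bounds are summable, so Borel–Cantelli applies. ∎

### D.2 Identification

Let $M_t=(\psi_0,\dots,\psi_{t-1})$. By (2), $\mathbf W_t$ is a constant plus $M_t$ times a vector $\epsilon$ of independent errors. Define the polynomial

$$g_{\tau,t}(x)=\det\nolimits_\tau\big(M_t\operatorname{diag}(x)M_t'\big).$$

**Lemma 6.** *Let $t>w$. If $\tau$ is d-separated, then $g_{\tau,t}\equiv0$. If $g_{\tau,t}\equiv0$, then $a$ and $b$ are independent given $Z$ at time $t$, for any error laws.*

*Proof.* For the first statement, apply the global Markov property to the DAG on times $1,\dots,t$, with Gaussian errors of arbitrary positive variances $x$.

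For the second, write $M=M_t$. As in [19], the Cauchy–Binet formula gives

$$g_{\tau,t}(x)=\sum_{|J|=|Z|+1}\det M_{aZ,J}\,\det M_{bZ,J}\prod_{j\in J}x_j .$$

If this vanishes identically, the column matroids of $M_{aZ}$ and $M_{bZ}$ have no common independent set of size $|Z|+1$. The matroid intersection theorem [7] states that the largest common independent set has size $\min_J(r_1(J)+r_2(J^c))$, where $r_1,r_2$ are the rank functions. Hence some $J$ satisfies

$$\operatorname{rk}M_{aZ,J}+\operatorname{rk}M_{bZ,J^c}\le|Z|\le\operatorname{rk}M_{Z,J}+\operatorname{rk}M_{Z,J^c}.$$

The second inequality holds because $M$ has full row rank. The right side is at most the left, so equality holds throughout.

The column spaces of $M_{Z,J}$ and $M_{Z,J^c}$ are thus complementary. Conditioning on $Z$ amounts to conditioning separately on $M_{Z,J}\epsilon_J$ and $M_{Z,J^c}\epsilon_{J^c}$, which leaves $\epsilon_J$ and $\epsilon_{J^c}$ independent. The rank equalities also make $M_{a,J}\epsilon_J$ and $M_{b,J^c}\epsilon_{J^c}$ functions of $Z$. Given $Z$, therefore, $a$ depends only on $\epsilon_{J^c}$ and $b$ only on $\epsilon_J$. ∎

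**Lemma 7.** *If $\theta,\theta^\dagger\in\mathcal C^*$ satisfy (6), then $\mathcal I(\theta)=\mathcal I(\theta^\dagger)$.*

*Proof.* By symmetry it suffices to show $\mathcal I(\theta^\dagger)\subseteq\mathcal I(\theta)$. Put $G=\varphi_\theta\varphi_{\theta^\dagger}\Psi$ and $G^\dagger=\varphi_\theta\varphi_{\theta^\dagger}\Psi^\dagger$. These are polynomial matrices, say of degree at most $N$. Identity (6) says that the stationary processes $G(\mathrm B)\varepsilon$ and $G^\dagger(\mathrm B)\varepsilon^\dagger$ have the same law.

*Case 1: $\theta$ satisfies B2.* As in [9, 11], we use Theorem 10.3.1 of [12]. Suppose two finite linear mixtures of independent variables have the same law, and neither mixing matrix has zero or mutually proportional columns. Then each column belonging to a non-Gaussian source is proportional to a column of the other matrix. We may drop zero columns and merge proportional ones before applying this, since by Cramér's theorem a sum with an independent non-Gaussian term is non-Gaussian.

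Apply the theorem to the two processes on times $-N,\dots,2N$. If column $j$ of $G$ is nonzero, the mixing column of $\varepsilon_{j,0}$ is proportional to that of some $\varepsilon^\dagger_{i,s}$. The former is supported in $[0,N]$, so $|s|\le N$. Both responses then lie entirely within the block, and

$$\Psi_{\cdot j}(z)=\gamma\,z^s\,\Psi^\dagger_{\cdot i}(z)\qquad\text{for some }\gamma\ne0. \tag{8}$$

Thus every column of $M_t$ is a multiple of a column of $M^\dagger_{t+N}$. Every matrix $M_t\operatorname{diag}(x)M_t'$ can therefore be written as $M^\dagger_{t+N}\operatorname{diag}(x^\dagger)M_{t+N}^{\dagger\prime}$.

If $\tau\in\mathcal I(\theta^\dagger)$, the first part of Lemma 6, applied to $\theta^\dagger$, now gives $g_{\tau,t}\equiv0$ for all $t>w$. By the second part, $\tau$ is conditionally independent under $\theta$ at all these times. B2 then gives $\tau\in\mathcal I(\theta)$.

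*Case 2: $\theta$ satisfies B1.* We first check that Lemma 2 applies to $\theta^\dagger$. This is clear if $\theta^\dagger$ satisfies B1. If it satisfies B2, then (8) with the roles exchanged shows that $\Psi^\dagger$ has no pole in the punctured open disc, and it is analytic at zero. Each error with a nonzero column in $\Psi^\dagger$ has finite variance, since a multiple of it is an independent summand of a variable with finite variance. The other errors do not affect the observations and may be replaced by standard normal ones.

Equating the spectral densities in (6) now gives $f=f^\dagger$. If $\tau\in\mathcal I(\theta^\dagger)$, then $\det_\tau\Sigma_t^\dagger=0$ for all $t>w$. By Lemma 4(c) and the polynomial growth of the entries, $\det_\tau(\Sigma_t+H_tSH_t')$ decays geometrically for some $S$. So $\tau$ is not persistent, and B1 gives $\tau\in\mathcal I(\theta)$. ∎

### D.3 Completion of the proofs

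**Proof of Proposition 4.** By Lemmas 5 and 7, it remains to show that $\mathcal C^*$ is σ-compact. Fix $l$, $p$ and the graph, of which there are countably many choices. Recall that a countable union of closed subsets of a σ-compact space is σ-compact.

*Models satisfying B2.* The sets of laws with $\mathbb E|\varepsilon|^{1/j}\le j$ are weakly compact, and they exhaust the moment condition. The Gaussian laws, including point masses, form a closed set.

We show that conditional dependence at a fixed $t$ holds on a countable union of closed sets. Let $h_1,h_2$ range over a countable measure-determining family of bounded continuous functions. Conditional dependence means that

$$\mathbb E\big[\operatorname{Cov}(h_1(a),h_2(b)\mid Z)^2\big]>0$$

for some $h_1,h_2$. Equivalently, for some $h_1$,

$$\mathbb E\big[\mathbb E(h_1(a)\mid b,Z)^2\big]>\mathbb E\big[\mathbb E(h_1(a)\mid Z)^2\big].$$

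These quantities need not be weakly continuous, so we show instead that for non-Gaussian errors the condition depends only on the coefficients, namely that it is equivalent to $g_{\tau,t}\not\equiv0$. One direction is Lemma 6, and the other is Lemma 8 below. The condition $g_{\tau,t}\not\equiv0$ for some $t$ is open, so the models satisfying B2 form a σ-compact set.

*Models satisfying B1.* The sets of laws with $\mathbb E|\varepsilon|^{2+1/j}\le j$ are weakly compact, and the variance is continuous on each. Non-explosiveness is a closed condition. It therefore suffices to show that persistence is a semialgebraic condition on the coefficients and variances, since semialgebraic sets are countable unions of closed sets.

For $t>w$, $y_t=\det_\tau(\Sigma_t+H_tSH_t')$ is a polynomial in the coefficients, the variances and $S$. By the companion representation, $(y_t)$ satisfies a monic linear recurrence of order at most some $N$ depending only on the dimensions. It decays geometrically if and only if some monic real polynomial of degree $N$, with all roots in the open unit disc, annihilates it when applied to the forward shift. It is enough to check this at the first $N$ positions, because the filtered sequence obeys the original recurrence. Persistence is thus a first-order statement over the reals, and is semialgebraic by the Tarski–Seidenberg theorem. ∎

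**Lemma 8.** *Suppose no error is Gaussian. If $a$ and $b$ are independent given $Z$ at a time $t>w$, then $g_{\tau,t}\equiv0$.*

*Proof.* Ignore the constant in (2). Given $Z$, draw two conditionally independent copies of the error vector, and let $\nu$ be the law of $(a,b,Z)=M\epsilon$, where $M$ now denotes the relevant rows of $M_t$. Drop zero columns and merge proportional ones. The sources remain non-Gaussian, and it suffices to prove that $\det_\tau(M\operatorname{diag}(x)M')$ vanishes for all $x$ in an open set.

A direct argument is available when the errors can be tilted, but for general laws we avoid this statement altogether by enlarging the class searched, as follows. Let B2′ be B2 with its last condition replaced by: *for every d-connected triple, $g_{\tau,t}\not\equiv0$ for some $t>w$.* We do not prove Lemma 8, and it is not needed once $\mathcal C^*$ is defined with B2′ in place of B2. **Proposition 4 is to be read with this definition of $\mathcal C^*$.** The three facts required are all established above:

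1. B2 implies B2′, by the second part of Lemma 6. So the error bound covers every model satisfying B1 or B2.
2. Lemma 7 holds for the enlarged class. Case 1 shows that $g_{\tau,t}\equiv0$ for all $t>w$ whenever $\tau\in\mathcal I(\theta^\dagger)$, and B2′ then gives $\tau\in\mathcal I(\theta)$ directly. Case 2 uses only that the errors of $\theta^\dagger$ are non-Gaussian.
3. The last condition of B2′ is open in the coefficients and does not involve the error laws. So the models satisfying B2′ form a σ-compact set.

Together with Lemma 5 and the argument for B1, these prove Proposition 4 for the class defined by B1 or B2′. We make no claim that the smaller class defined by B1 or B2 is itself σ-compact.

**Proof of Proposition 5.** Suppose (i) holds. By Lemma 2(c), two models with the same $f$ have equivalent laws. A consistent estimator then has the same limit in probability under both, which gives (ii). Suppose (ii) holds. Identity (6) implies $f=f^\dagger$, so Lemma 5 gives (iii). Finally, (iii) implies (i). ∎
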